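# The limits of structure exploitation in KYP semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman–Yakubovich–Popov (KYP) inequality with a positive definite Lyapunov matrix can be solved through Riccati equations when the cost rewards a large Lyapunov matrix. We show that each of three small changes makes the problem universal: reversing the sign of the cost, bounding the Lyapunov matrix from above, or sharing it between two Lyapunov inequalities. Every linear matrix inequality (LMI) of order $d$ with $O(d^2)$ nonzero coefficients reduces exactly to each of these problems with only $d^{1+o(1)}$ states. So does every LMI with a bounded number of matrix unknowns and terms. The three problems therefore have the same complexity exponent as general sparse semidefinite programming, and so does mixed $H_2/H_\infty$ state feedback design. An exponent below four would give a subquadratic solver for all sparse linear systems. The same consequence holds for Sylvester equations with a third term.

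## I. INTRODUCTION

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices. This paper concerns the KYP inequality

$$
\begin{pmatrix}A^\top P+PA+Q & PB+S\\ (PB+S)^\top & R\end{pmatrix}\prec0 \tag{1}
$$

and the following feasibility problems for $P\in\mathbb S^n$:

$$
\begin{aligned}
&\text{(P0)}&& (1),\quad P\succ0,\quad \operatorname{tr}\Sigma P>\gamma,\\
&\text{(P1)}&& (1),\quad P\succ0,\quad \operatorname{tr}\Sigma P<\gamma,\\
&\text{(P2)}&& (1),\quad 0\prec P\prec I,\\
&\text{(P3)}&& A_1^\top P+PA_1\prec0,\quad A_2^\top P+PA_2\prec0,\quad P\succ0 .
\end{aligned}
$$

Here $\Sigma\succeq0$, the pair $(A,B)$ is controllable, and $B$ has at most $n$ columns. Since $P$ has about $n^2/2$ free entries, a Newton step of a standard solver for semidefinite programs (SDPs) costs $O(n^6)$ operations. A Riccati equation of the same order costs $O(n^3)$.

Much work has gone into closing this gap. When (1) is the only constraint on $P$, the Lyapunov matrix can be eliminated by a reduction of the dual problem [2], by cutting planes [3], or by a frequency domain barrier [4]. Gramlich, Holicki, Scherer and Ebenbauer [1] included the constraint $P\succ0$, which is needed for synthesis. They solve (P0), with additional multiplier variables, by replacing $P$ with the largest solution of the Riccati equation. Likewise, deleting any one inequality from (P1) or (P2) leaves a problem that is trivial or is decided by an extremal Riccati solution.

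No comparable method is known for (P1)–(P3). Problem (P1) arises in mixed $H_2/H_\infty$ control, which has been treated by coupled Riccati equations [5] and by convex programming [6]. For (P3), a spectral test exists if $A_1-A_2$ has rank one [7]. In general one can solve the Newton equations iteratively [8]. These are linear matrix equations with more than two terms, for which no general cubic algorithm is known [9].

We prove that (P1)–(P3) already carry the full difficulty of sparse semidefinite programming. A Lyapunov matrix of order $n$ can simulate $n^{2-o(1)}$ scalar variables with arbitrary sparse couplings. For (P1) and (P2), this happens with one fixed single-input system $(A,B)$ and without multipliers. Any improvement of the complexity exponent for these problems is thus an improvement for all sparse SDPs.

The familiar hardness results in control establish NP-hardness or undecidability [10], [11], and do not distinguish $n^3$ from $n^6$. The closest models for our result are the completeness theorems for structured linear systems [12] and two-commodity flow [13]. The difficulty here is size: assigning a state to each coefficient of the given LMI would square the order and give no useful conclusion. We avoid this by hiding an entrywise product inside one matrix product. The quadratic identity used for this purpose goes back to Behrend [14] and to Strassen's degeneration of matrix multiplication into independent scalar products [15].

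## II. PROBLEM STATEMENT

We use the spectral norm $\|\cdot\|$, the Euclidean norm $|\cdot|$, binary logarithms, and $\operatorname{He}X=X+X^\top$. The exponent of matrix multiplication is $\omega$.

**Definition 1.** A *program* of order $d\ge2$ and length $L$ computes $X_2,\dots,X_L\in\mathbb R^{d\times d}$ from an input $X_1\in\mathbb R^{d\times d}$. Each line has one of the forms

$$
X_a=UX_bV,\qquad X_a=X_b+X_c,\qquad X_a=\mathcal S(X_b),
$$

with $b,c<a$ and $b\ne c$. The constant matrices $U,V$ have entries in $[-1,1]$. The linear map $\mathcal S$ is given by a list of at most $d^2$ nonzero coefficients, all in $[-1,1]$. The constants may differ from line to line. A program is *plain* if it has no line of the third form.

Writing $\mathcal M(X_1)=X_L$, we consider the LMI

$$
\operatorname{He}\mathcal M(X)\succ0 . \tag{2}
$$

After scaling, two large families take this form with $d=O(n)$ and $L=O(1)$.

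1) *Sparse LMIs* are inequalities $F_0+\sum_i y_iF_i\succ0$ in which the $F_i\in\mathbb S^n$ together have $O(n^2)$ nonzero entries. Examples are positive definite matrix completion and the LMI for the Lovász number of a graph with $n$ vertices.

2) *Matrix LMIs* consist of a bounded number of inequalities in a bounded number of matrix unknowns $Z$ of order $O(n)$. Each has a bounded number of terms that are constant or of the form $UZV$ or $UZ^\top V$, with arbitrary dense coefficients. Examples are (P0)–(P3) and multi-objective output feedback synthesis [18].

Indeed, the unknowns can be stored in $X$, and several inequalities can be placed on a block diagonal. Constant terms are multiplied by a new scalar unknown $y_0>0$. Transposition and the maps $y_0\mapsto y_0F_0$ are lines of the third form.

An inequality $F\succ0$ holds with *slack* $\eta$ if $F\succeq\eta I$. For $0<\eta\le1$, an *$\eta$-solution* of a system of LMIs has norm at most $1/\eta$ and satisfies every inequality with slack $\eta$. The letter $K$ denotes a number, possibly different at each occurrence, with

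$$
0\le\log K\le (L\log 2d)^{O(1)} .
$$

For bounded $L$, losing a factor $K$ costs only polylogarithmically many digits.

Let $T$ be the shift matrix of order $n$, with $Te_i=e_{i+1}$ and $Te_n=0$. Our fixed system is

$$
A=-(I+T)(I-T)^{-1},\qquad B=e_1,\qquad R=-1. \tag{3}
$$

The matrix $A$ is lower triangular, with $-1$ on the diagonal and $-2$ below it. Hence $A$ is Hurwitz and $(A,B)$ is controllable.

The following main result is proved in Section IV.

**Theorem 1 (Universality).** *Given a program of order $d$ and length $L$, one can construct an instance of each of (P1), (P2) and (P3), with data of norm at most $K$ and of order*

$$
n\le L^3\,d\,2^{O(\sqrt{\log d})},
$$

*such that the following statements hold.*

1) *Every solution $P$ of the instance yields a solution of (2) in $O(n^2)$ operations.*
2) *If (2) has an $\eta$-solution, then the instance has an $(\eta^{16}/K)$-solution.*
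3) *The construction takes $O(n^3)$ arithmetic operations, or $n^{\omega+o(1)}$ with fast matrix multiplication. Dyadic data with $\beta$ bits produce dyadic data with $O(\beta+\log K)$ bits.*
4) *In (P1) and (P2), the matrices $A,B,R$ are those of (3). In (P1), $\Sigma$ is a coordinate projection. In (P3), both matrices are Hurwitz.*

In particular, each instance is feasible if and only if (2) is feasible. The construction does not depend on $\eta$.

## III. ELIMINATING THE SPARSE MAPS FROM (2)

The entrywise product $X\mapsto W\circ X$ requires $\operatorname{rank}W$ terms when written as $\sum_iU_iXV_i$. With slightly larger intermediate matrices, logarithmically many operations suffice.

**Lemma 1.** *Let $s=2^{k^2}$ for an integer $k\ge1$, and let $W\in[-1,1]^{s\times s}$. The map $X\mapsto W\circ X$ can be computed by $O(k^2)$ additions and multiplications by constant matrices with entries in $[-1,1]$. All matrices involved have at most $k8^ks$ rows and columns.*

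*Proof.* Put $b=2^k$ and $\mu=kb^2$. Index the rows and columns of $X$ and $W$ by $\Omega=\{0,\dots,b-1\}^k$. The rows of the intermediate matrices are indexed by pairs $(j,t)\in\mathbb Z_{2b}^k\times\mathbb Z_\mu$, where $j$ is represented in $\{0,\dots,2b-1\}^k$. There are $k8^ks$ such pairs.

For $c\in\mathbb Z^k$, define permutation matrices by

$$
\Phi_c e_{(j,t)}=e_{(j,\,t+2\langle j,c\rangle)},\qquad \Psi_c e_{(j,t)}=e_{(j-c,\,t)} .
$$

For $j\in\Omega$, set

$$
Ee_j=e_{(j,0)},\qquad
\widehat We_{(j,t)}=\sum_{c'\in\Omega}W_{jc'}\,e_{(j+c',\;t-2\langle j,c'\rangle-|j|^2)},
$$

and let the other columns of $\widehat W$ vanish. Finally, let $Fe_{(j,t)}=e_j$ if $j\in\Omega$ and $t+|j|^2\equiv0\pmod\mu$, and let $Fe_{(j,t)}=0$ otherwise.

For $j,c\in\Omega$ we obtain

$$
\Psi_c\widehat W\Phi_cEe_j=\sum_{c'\in\Omega}W_{jc'}\,e_{(j',t')},\qquad
j'=j+c'-c,\quad t'=2\langle j,c-c'\rangle-|j|^2 .
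$$

The coordinates of $j'$ lie strictly between $-b$ and $2b$. Hence its residue modulo $2b$ belongs to $\Omega$ only if $j'$ itself does. Moreover,

$$
t'+|j'|^2=|c'-c|^2<\mu .
$$

Thus $F$ retains exactly the term $c'=c$, and

$$
F\Psi_c\widehat W\Phi_cE\,e_j=W_{jc}\,e_j. \tag{4}
$$

It remains to apply the matrix in (4) to column $c$ of $X$, for all $c$ simultaneously. The factors $E,\widehat W,F$ do not depend on $c$ and act by left multiplication.

For the other factors, expand the coordinates of $c$ in binary. This gives $c=\sum_{i=1}^{k^2}\beta_i(c)g_i$ with fixed vectors $g_i$ and bits $\beta_i(c)$. Let $D_i=\operatorname{diag}(\beta_i(c))_{c\in\Omega}$. Since $\Phi_{c+c'}=\Phi_c\Phi_{c'}$, the composition of the $k^2$ maps

$$
Z\mapsto Z(I-D_i)+\Phi_{g_i}ZD_i
$$

applies $\Phi_c$ to column $c$. The same argument applies to $\Psi_c$. ∎

To pass to arbitrary sparse maps, we use the theorem on Beneš networks [16]. Every permutation matrix indexed by $\{0,1\}^\nu$ is a product of $2\nu-1$ matrices $I-D+D\Pi$, where $D$ is diagonal with entries in $\{0,1\}$ and $\Pi$ flips one bit of the index. The factors can be found in $O(\nu2^\nu)$ operations. The copying argument below is standard for connection networks; see [17].

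**Lemma 2.** *Every program of order $d$ and length $L$ can be converted into a plain program of order $q\le d\,2^{O(\sqrt{\log d})}$ and length $\ell=O(L\log^3d)$. Its output is $\operatorname{diag}(\mathcal M(X),0)$, where $X$ is the leading $d\times d$ block of its input. Both $q$ and $\ell\ge2$ may be taken to be powers of two, and the conversion costs $O(\ell q^2)$ operations.*

*Proof.* Take $k=\lceil\sqrt{\log d}\,\rceil$ and $s=2^{k^2}$. Pad all matrices with zeros to order $s$, and regard them as vectors indexed by $\{0,1\}^\nu$, where $\nu=2k^2$. Diagonal matrices act on these vectors as entrywise products. A bit flip acts as a permutation of rows or of columns.

For a map $g$ of the index set into itself, define $(C_gx)_e=x_{g(e)}$. If the coefficients $w_e$ of $\mathcal S$ occupy the positions $(f(e),g(e))$, then

$$
\mathcal S=C_f^\top\operatorname{diag}(w)\,C_g,
$$

where the list is filled up with zero coefficients.

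To compute $C_gx$, first apply a permutation that moves $x_j$ to one position in each nonempty fibre $g^{-1}(j)$. Then, within each fibre, match as many unfinished positions as possible with distinct finished positions, and copy along the matching. Such a round has the form $I-D+D\Pi'$ with a permutation $\Pi'$. It doubles the number of finished positions in a fibre or completes that fibre. Hence $\nu$ rounds suffice.

Factor each permutation by a Beneš network. This computes $C_g$ with $O(\nu^2)$ entrywise products, bit flips and additions. Transposing the factors does the same for $C_f^\top$. By Lemma 1, each sparse line is therefore replaced by $O(\nu^3)$ plain lines.

One further line extracts the leading block of the input. Zero padding and identity lines make $q$ and $\ell$ powers of two. Writing down the coefficients dominates the cost. ∎

## IV. EQUIVALENCE RESULTS FOR THE REFORMULATIONS

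We first reduce (2) to the problem

$$
Y+G_i\succ0\quad(i=1,\dots,r),\qquad \operatorname{tr}Y<0, \tag{5}
$$

in which the data appear only as constant terms. Up to sign, this is the dual SDP for quantum state exclusion [19]. We need a quantitative form of Finsler's lemma.

**Lemma 3.** *Let $\Pi^2=\Pi$. Let $H$ be symmetric and positive semidefinite on the range of $\Pi$, with $\|H\|\le\rho\le1/2$. Then*

$$
H+2\rho^2I+(I-\Pi)^\top(I-\Pi)\succeq0 .
$$

*Proof.* For any $x$ and $w=(I-\Pi)x$,

$$
0\le(x-w)^\top H(x-w)\le x^\top Hx+2\rho|x||w|+\rho|w|^2\le x^\top Hx+2\rho^2|x|^2+|w|^2 .\qquad∎
$$

**Lemma 4.** *With $q,\ell$ bounded as in Lemma 2, one can construct $r=O(\ell^2)$ matrices $0\preceq G_i\preceq I$ of order $N=2\ell q$ with the following properties.*

1) *Every $Y$ with $Y+G_i\succ0$ for all $i$ and $\operatorname{tr}Y\le0$ yields a solution of (2).*
2) *If (2) has an $\eta$-solution, then (5) has a solution with $\|Y\|\le1/2$ and slack $\eta^4/K$.*

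*Proof.* Apply Lemma 2 to the map

$$
\begin{pmatrix}X&*\\ *&\xi\end{pmatrix}\mapsto\operatorname{diag}(\mathcal M(X)-\xi I,\,0), \tag{6}
$$

which has a program of order $d+1$ and length $L+O(1)$.

Partition $H\in\mathbb S^N$ into blocks of order $q$, indexed by $1,1',\dots,\ell,\ell'$. We store the variables of the plain program as $X_a=H_{aa'}$. Let $H^\circ$ be obtained from $H$ by setting all blocks other than $H_{aa'}$ and $H_{a'a}$ to zero. Then

$$
x^\top H^\circ x=2\sum_a x_a^\top X_ax_{a'} .
$$

We introduce three kinds of subspaces.

(a) For each pair of distinct block indices other than a pair $\{a,a'\}$, take the vectors supported on these two blocks. On this subspace $x^\top H^\circ x=0$.

(b) For $a\ge2$, the residual of line $a$ is $X_a-UX_bV$ or $X_a-X_b-X_c$. Write it as $R_a=\sum_eU_eX_eV_e$, with $U_a=V_a=I$ and zero coefficients for absent variables. Take all vectors with $x_e=U_e^\top u$ and $x_{e'}=V_ev$, where $u,v\in\mathbb R^q$. On this subspace $x^\top H^\circ x=2u^\top R_av$.

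(c) Take the vectors with $x_\ell=x_{\ell'}=u$ and all other blocks zero. On this subspace $x^\top H^\circ x=u^\top(\operatorname{He}X_\ell)u$.

Each subspace is parametrized by one or two of its own blocks. Keeping these blocks and recomputing the others defines a projection $\Pi_i$ onto it. The entries of $I-\Pi_i$ lie in $[-1,1]$.

Let $(\alpha,\beta)$ be the scalar position in $H$ of the entry $\xi$ of $X_1$. Define

$$
\delta=\tfrac14N^{-3\ell},\qquad D=\frac{I-\delta e_\alpha e_\beta^\top}{2N},\qquad G_i=D^\top(I-\Pi_i)^\top(I-\Pi_i)D .
$$

Then $0\preceq G_i\preceq I$. Under the invertible substitution $Y=D^\top HD$, we have

$$
4N^2\operatorname{tr}Y=\operatorname{tr}H-2\delta\xi+\delta^2e_\alpha^\top He_\alpha . \tag{7}
$$

1) The hypothesis makes $H$ positive definite on each subspace. By (a), its diagonal blocks are positive definite, so $\tau=\operatorname{tr}H>0$. Also by (a), every block of $H-H^\circ$ has norm at most $\tau$. Hence $\|H-H^\circ\|\le N\tau$.

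For unit vectors $u,v$, the vectors in (b) and (c) satisfy $|x|\le N$. Consequently,

$$
\|R_a\|\le N^3\tau,\qquad \operatorname{He}X_\ell\succeq-N^3\tau I .
$$

Let $\widehat X_a$ be the values obtained by running the program exactly on $X_1$. A line amplifies the largest previous error by at most $q^2$, so induction gives $\|X_a-\widehat X_a\|\le N^{3a}\tau$. Thus $\operatorname{He}\widehat X_\ell\succeq-3N^{3\ell}\tau I$. In view of (6),

$$
\operatorname{He}\mathcal M(X)\succeq(2\xi-3N^{3\ell}\tau)I .
$$

By (7) and $\operatorname{tr}Y\le0$, we have $2\xi\ge\tau/\delta=4N^{3\ell}\tau$. Hence $X$ solves (2).

2) Let $X$ be an $\eta$-solution, and put

$$
\rho=\frac{\delta\eta^2}{7N^{2\ell+1}},\qquad \theta=N^{-2\ell}\rho .
$$

Run the program on $X_1=\theta\operatorname{diag}(\eta X,\eta^2/2,0)$ and form $H^\circ$ from its values. Since $\|X_1\|\le\theta$, we have $\|H^\circ\|\le\rho$. All residuals vanish and $\operatorname{He}X_\ell\succeq0$. Thus $H^\circ$ is positive semidefinite on every subspace.

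For $H=H^\circ+3\rho^2I$, Lemma 3 gives $Y+G_i\succeq\rho^2D^\top D$. By (7),

$$
4N^2\operatorname{tr}Y=3\rho^2(N+\delta^2)-7N\rho^2\le-\rho^2 .
$$

Hence $\|Y\|\le1/2$, and the slack is at least $\rho^2/(16N^2)\ge\eta^4/K$. ∎

We next express a chain of matrix inequalities through the fixed system (3). Whenever $I-T$ is invertible, the Cayley transform $A=-(I+T)(I-T)^{-1}$ satisfies

$$
(I-T)^\top(A^\top H+HA)(I-T)=2(T^\top HT-H). \tag{8}
$$

For $H\in\mathbb S^{rN}$, let $H_{[i]}\in\mathbb S^N$ be the principal submatrix on the indices congruent to $i$ modulo $r$. Call $H$ *decoupled* if all entries joining different residue classes vanish.

**Lemma 5.** *Let $r\ge2$, $n=rN$ and $C\in\mathbb S^n$. Let $J$ be the coordinate projection onto the residue class $r$. Use (3) together with*

$$
Q=-A^\top C-CA-2(I-T)^{-\top}J(I-T)^{-1},\qquad S=-CB .
$$

1) *If $P=C+H$ satisfies (1), then $H_{[1]}\succ\dots\succ H_{[r]}$.*
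2) *Let $H$ be decoupled, with $\|H\|\le1$ and $H_{[i]}-H_{[i+1]}\succeq\zeta I$ for $i<r$, where $0<\zeta\le1$. Then $P=C+\zeta H/4$ satisfies (1) with slack $\zeta^2/32$.*

*Proof.* By a Schur complement and (8), inequality (1) for $P=C+H$ is equivalent to

$$
2(H-T^\top HT+J)\succ(I-T)^\top HBB^\top H(I-T). \tag{9}
$$

For $i<r$ we have $(T^\top HT)_{[i]}=H_{[i+1]}$ and $J_{[i]}=0$. This proves 1).

For 2), substitute $\theta H$ with $\theta=\zeta/4$. The left side of (9) is decoupled. Its first $r-1$ blocks are at least $2\theta\zeta I$, and its last block is at least $2(1-2\theta)I\succeq2\theta\zeta I$. The right side is at most $4\theta^2I=\theta\zeta I$. Hence (9) has slack $\zeta^2/4$.

Undoing the congruence loses a factor of at most $4$. Undoing the Schur complement loses a factor of at most $2$, since $|\theta HB|\le1/4$. ∎

For (P3), the constant terms and the trace must also be removed. The last step of the next proof packs many matrices into two, in the spirit of [20].

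**Lemma 6.** *From the matrices in Lemma 4, one can construct nilpotent matrices $T_1,T_2$ of order $n_0\le4N(r+8\log N)$, with $\|T_i\|\le2$ and $\|(I-T_i)^{-1}\|\le n_0$, such that the system*

$$
T_1^\top PT_1\prec P,\qquad T_2^\top PT_2\prec P \tag{10}
$$

*has the following properties.*

1) *Every solution is positive definite and yields a matrix $Y$ with $Y+G_i\succ0$ for all $i$ and $\operatorname{tr}Y=0$.*
2) *If (5) has a solution with $\|Y\|\le1/2$ and slack $\zeta\le1$, then (10) has a solution with $\|P\|\le1$ and slack $\zeta/K$.*

*Proof.* Write $N=2^\nu$ and $\mathbb R^N=(\mathbb R^2)^{\otimes\nu}$. Let $U_{2j-1}$ and $U_{2j}$ act on the $j$th factor by $\operatorname{diag}(1,-1)$ and by the coordinate swap, respectively. The maps $\mathcal T_j(Z)=Z+U_j^\top ZU_j$ satisfy the Pauli averaging identity

$$
\mathcal T_{2\nu}\cdots\mathcal T_1(Z)=N(\operatorname{tr}Z)I . \tag{11}
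$$

This is immediate for $N=2$ and extends by tensor products and linearity.

Put $F_i=I-G_i$. For positive definite unknowns $Y_0,\dots,Y_{2\nu}\in\mathbb S^N$ and $\widetilde Y_1,\dots,\widetilde Y_{2\nu}\in\mathbb S^{2N}$, impose

$$
\begin{aligned}
Y_0&\succ N^{-2}F_iY_{2\nu}F_i, &
\widetilde Y_j&\succ(I\;\;0)^\top Y_{j-1}(I\;\;0),\\
Y_j&\succ(I\;\;{\pm I})\,\widetilde Y_j\,(I\;\;{\pm I})^\top,\quad &
\widetilde Y_j&\succ(0\;\;U_j)^\top Y_{j-1}(0\;\;U_j),
\end{aligned}\tag{12}
$$

for $1\le i\le r$, $1\le j\le2\nu$ and both signs.

Suppose that (12) holds. Averaging over the signs gives $Y_j\succ\mathcal T_j(Y_{j-1})$. With $\pi=\operatorname{tr}Y_0/N>0$, identity (11) then gives

$$
Y_0\succ\pi F_i^2\succeq\pi(I-2G_i).
$$

Thus $Y=(Y_0/\pi-I)/2$ has the properties in 1).

Conversely, let $Y$ be as in 2). Put $\varepsilon=\zeta/4$ and

$$
Y_0=I+Y,\quad \widetilde Y_j=\operatorname{diag}(Y_{j-1},U_j^\top Y_{j-1}U_j)+\varepsilon I,\quad Y_j=\mathcal T_j(Y_{j-1})+3\varepsilon I .
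$$

Since $0\preceq F_i\preceq I$, we have $Y_0\succeq F_i^2+\zeta I$. By (11), $Y_{2\nu}\preceq N^2(1+3\varepsilon)I$. Hence (12) has slack $\varepsilon$, and all unknowns lie between $\varepsilon I$ and $3N^2I$.

It remains to pack (12) into (10). There are $r'=r+8\nu$ inequalities, each of the form $Z\succ\Gamma_e^\top Z'\Gamma_e$ with unknowns $Z,Z'$ and $\|\Gamma_e\|\le2$. For each inequality $e$, create a copy $P_e^-$ of $Z$ and a copy $P_e^+$ of $Z'$. List the copies of every unknown, with the plus copies first. Require

$$
P_e^-\succ\Gamma_e^\top P_e^+\Gamma_e,\qquad \text{each copy}\succ\text{its successor in the list}. \tag{13}
$$

Every unknown has a plus copy. If the copies are positive definite and satisfy (13), then the last plus copies solve (12). Conversely, given the solution of (12) constructed above, subtract $i\varepsilon I/(4r')$ from an unknown to define its $i$th copy. These copies are at least $\varepsilon I/2$ and satisfy (13) with slack $\varepsilon/(4r')$.

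Partition $P$ with one diagonal block for each copy. Let $T_1$ have the block $\Gamma_e$ in position $(e^+,e^-)$. Let $T_2$ have an identity block in each position (successor, copy). All other blocks vanish. Then $T_1^2=0$, and $T_2$ is a direct sum of block shifts. This gives nilpotency and the norm bounds.

By nilpotency, (10) implies $P\succ0$. The diagonal blocks of (10) then give (13), which proves 1). Each $T_i$ has at most one nonzero block in every block row and column, so $T_i^\top PT_i$ is block diagonal whenever $P$ is. Placing the copies on the diagonal and dividing by $3N^2$ proves 2). ∎

The last lemma prepares the reduction to (P2).

**Lemma 7.** *From $T_1,T_2$, one can construct matrices $0\preceq E_j,\bar E_j\preceq I/2$ of order $3n_0$, for $j=1,\dots,4$, such that every solution of*

$$
-E_j\prec Z\prec\bar E_j\qquad(j=1,\dots,4) \tag{14}
$$

*yields a solution of (10). If (10) has a solution with $\|P\|\le1$ and slack $\zeta\le1$, then (14) has a solution with $\|Z\|\le1/2$ and slack $\Omega(\zeta^2)$.*

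*Proof.* Write $x=(x_0,x_1,x_2)$ with $x_i\in\mathbb R^{n_0}$. For $i=1,2$ and both signs, consider

$$
\mathcal V_i^\pm=\{x:x_0=\pm x_i,\ x_{3-i}=0\},\qquad
\mathcal W_i^\pm=\{x:x_0=\pm T_ix_i,\ x_{3-i}=0\}.
$$

Keeping $x_i$ and recomputing the other blocks defines a projection $\Pi$ onto each subspace, with $\|I-\Pi\|^2\le5$. Let the $E_j$ be the matrices $(I-\Pi)^\top(I-\Pi)/16$ for the spaces $\mathcal V_i^\pm$. Define the $\bar E_j$ in the same way from the spaces $\mathcal W_i^\pm$.

A solution of (14) is positive definite on each $\mathcal V_i^\pm$ and negative definite on each $\mathcal W_i^\pm$. Averaging over the signs gives

$$
T_i^\top Z_{00}T_i\prec-Z_{ii}\prec Z_{00},
$$

so $Z_{00}$ solves (10).

Conversely, set

$$
Z^0=\operatorname{diag}\big(P,\,-\tfrac12(P+T_1^\top PT_1),\,-\tfrac12(P+T_2^\top PT_2)\big),\qquad \zeta_1=\zeta/10 .
$$

Then $\|Z^0\|\le1$. Its quadratic form is at least $\zeta_1|x|^2$ on $\mathcal V_i^\pm$ and at most $-\zeta_1|x|^2$ on $\mathcal W_i^\pm$. Apply Lemma 3 to $\theta(\pm Z^0-\zeta_1I)$, with $\theta=\zeta_1/16$ and $\rho=2\theta$. It follows that $Z=\theta Z^0/16$ solves (14) with slack $\zeta_1^2/512$. ∎

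*Proof of Theorem 1.* Construct $G_1,\dots,G_r$ by Lemma 4.

*Problem (P1).* Apply Lemma 5 with the decoupled matrix $C$ given by $C_{[i]}=G_i$. Let $\Sigma$ project onto the first residue class, and put $\gamma=\operatorname{tr}G_1$. If $P=C+H$ solves (P1), then

$$
H_{[1]}+G_i\succeq H_{[i]}+G_i\succ0,\qquad\operatorname{tr}H_{[1]}<0 .
$$

Thus $H_{[1]}$ solves (5) and yields a solution of (2).

Conversely, take $Y$ from part 2) of Lemma 4, with slack $\zeta=\eta^4/K$. Define a decoupled $H$ and a matrix $P$ by

$$
H_{[i]}=Y-\frac{(i-1)\zeta}{2r}I,\qquad \theta=\frac{\zeta}{8r},\qquad P=C+\theta H. \tag{15}
$$

Lemma 5 gives (1) with slack $\zeta^2/(128r^2)$. Since $G_i\succeq0$, we have $P_{[i]}\succeq\theta(G_i+H_{[i]})\succeq\theta\zeta I/2$. Also $\operatorname{tr}\Sigma P\le\gamma-\theta\zeta$ and $\|P\|\le2$. Hence $P$ is an $(\eta^8/K)$-solution.

*Problem (P3).* Take $T_1,T_2$ from Lemma 6 and set $A_i=-(I+T_i)(I-T_i)^{-1}$. All eigenvalues of $A_i$ equal $-1$. By (8), problem (P3) is equivalent to (10), and passing from (10) to (P3) loses at most a constant factor in the slack. Lemmas 4 and 6 give the recovery of $X$ and an $(\eta^4/K)$-solution.

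*Problem (P2).* Apply Lemma 5 with eight residue classes of size $3n_0$ and the decoupled matrix

$$
C_{[j]}=I-\bar E_j,\qquad C_{[4+j]}=E_j\qquad(j=1,\dots,4).
$$

If $P=C+H$ solves (P2), then

$$
-E_j\prec H_{[4+j]}\prec H_{[4]}\preceq H_{[j]}\prec\bar E_j .
$$

Thus $H_{[4]}$ solves (14). Lemmas 7, 6 and 4 yield a solution of (2).

Conversely, these lemmas provide a solution $Z$ of (14) with $\|Z\|\le1/2$ and slack $\zeta=\eta^8/K$. Use (15) with $Y=Z$ and $r=8$. As before, (1) has slack $\Omega(\zeta^2)$, and $I-P_{[j]}$ and $P_{[4+j]}$ are at least $\theta\zeta I/2$. The remaining blocks $P_{[j]}$ and $I-P_{[4+j]}$ are at least $I/4$. Hence $P$ is an $(\eta^{16}/K)$-solution.

*Size and cost.* The three orders are $rN$, $n_0$ and $24n_0$, and all satisfy the stated bound. The explicit formulas bound the data by $K$. The construction uses $O(r)$ matrix products of order $N$, where $rN\le n$, a bounded number of products of order at most $n$, and $O(n^2)$ further operations. Every output entry is a polynomial of bounded degree in the program's constants, with dyadic coefficients of $O(\log K)$ bits. Recovery requires only the extraction of blocks, a normalization, and the elementary congruence with $D^{-1}$. ∎

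## V. ON THE COMPLEXITY OF (P1)–(P3)

For a class of strict LMIs, consider the following task. The input is a number $\varepsilon\in(0,1/2)$ and an instance of order $n$ that has data of norm at most $1/\varepsilon$ and admits an $\varepsilon$-solution. The output is any solution. The *exponent* of the class is the infimum of the numbers $\alpha\ge\omega$ for which this task can be performed in $n^\alpha\log^{O(1)}(n/\varepsilon)$ arithmetic operations.

**Theorem 2 (Equal exponents).** *Sparse LMIs and the problems (P1), (P2) and (P3) all have the same exponent $\alpha^*$. This remains true if (P1) and (P2) are restricted to the system (3). Every family of matrix LMIs has exponent at most $\alpha^*$.*

*Proof.* Let $\alpha^*$ be the supremum, over fixed $L$, of the exponents of (2) with length $L$. By Section II, each listed class has exponent at most $\alpha^*$, since scaling and homogenization replace $\varepsilon$ by $(\varepsilon/n)^{O(1)}$.

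For fixed $L$, Theorem 1 gives instances of order $d^{1+o(1)}$ with a parameter $\varepsilon'$ satisfying

$$
\log(1/\varepsilon')\le16\log(1/\varepsilon)+\log^{O(1)}(2d).
$$

Hence (P1), (P2) and (P3) have exponent at least $\alpha^*$, also under the stated restriction.

Finally, consider (P1) for the system (3). A congruence with $\operatorname{diag}(I-T,1)$ changes the slack and the data by at most polynomial factors in $n$. By (8), it turns the variable terms of (1) into $2(T^\top PT-P)$ and $(I-T)^\top Pe_1$. The whole problem then has $O(n^2)$ nonzero coefficients. Thus sparse LMIs also have exponent at least $\alpha^*$. ∎

For comparison, the general SDP algorithm of [21] has the exponent $\max\{2\omega,9/2\}$ for $\Theta(n^2)$ variables. This equals $4.5$ with the recent bound $\omega\le9/4$ [22]. The next result shows what an exponent below four would imply.

**Corollary 1.** *Let $\alpha>\alpha^*$. Let $\Lambda\in\mathbb R^{M\times M}$ have $O(M)$ nonzero entries and condition number at most $\kappa$. A vector $x$ with $|\Lambda x-b|\le\varepsilon|b|$ can be computed in $M^{\alpha/2}\log^{O(1)}(M\kappa/\varepsilon)$ operations.*

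*Proof.* Scale the system so that $|b|=1$ and the largest entry of $\Lambda$ has modulus one. Put $d=\lceil\sqrt M\,\rceil$, and arrange $\Lambda x-b$, padded with zeros, as a $d\times d$ matrix $\Xi(x)$. The inequality

$$
\begin{pmatrix}(\varepsilon/d)I&\Xi(x)\\ \Xi(x)^\top&(\varepsilon/d)I\end{pmatrix}\succ0
$$

is a sparse LMI of order $2d$. Every solution has the required accuracy, and $\Lambda^{-1}b$ is a $\min\{\varepsilon/d,1/\kappa\}$-solution. Theorem 2 applies. ∎

Conjugate gradients solve such systems in $O(M^2)$ exact operations, and a nearly quadratic bit complexity was obtained only recently [23]. We know of no subquadratic algorithm with polylogarithmic dependence on $\kappa$.

By Corollary 1, solving any of (P1)–(P3) at the cost of polylogarithmically many Riccati equations of order $O(n)$ would give the exponent $1.5$ for sparse linear systems. An interior point method with $O(\sqrt n\log(n/\varepsilon))$ steps of cost $O(n^3)$ would give the exponent $1.75$.

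A similar boundary occurs for linear matrix equations. Sylvester equations have a cubic solver [24], but one additional term makes them universal. The proof is in the Appendix.

**Theorem 3 (Three-term equations).** *Let $\mathcal M$ be an invertible map given by a program of order $d$ and length $L$, and let $F\in\mathbb R^{d\times d}$. In $O(n^2)$ operations, one can construct a uniquely solvable equation*

$$
\widehat AZ+Z\widehat B+CZC^\top=E \tag{16}
$$

*of order $n\le L^2d\,2^{O(\sqrt{\log d})}$, with a permutation matrix $C$, whose solution has the leading block $\mathcal M^{-1}(F)$. With respect to the Frobenius norm, the operator in (16) has norm at most $K$, and its inverse has norm at most $K(1+\|\mathcal M^{-1}\|)$.*

An exponent below four for (16) would therefore also give a subquadratic sparse linear solver. This applies both to exact solvers and to solvers with polylogarithmic dependence on accuracy and conditioning. In the other direction, conjugate gradients applied to the normal equations solve (16) in $n^{2+\omega+o(1)}\le n^{4.25+o(1)}$ exact operations.

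## VI. APPLICATION EXAMPLE: MIXED $H_2/H_\infty$ STATE FEEDBACK DESIGN

Consider the plant

$$
\dot x=\mathcal Ax+\mathcal B_1u+\mathcal B_2w,\qquad z_\infty=\begin{pmatrix}\mathcal Cx\\u\end{pmatrix},\qquad z_2=\mathcal C_0x .
$$

In inequality form, the mixed design problem of [5], [6] asks for a feedback $u=\mathcal Kx$ and a certificate $P\succ0$ such that

$$
\operatorname{He}\big((\mathcal A+\mathcal B_1\mathcal K)P\big)+P(\mathcal C^\top\mathcal C+\mathcal K^\top\mathcal K)P+\mathcal B_2\mathcal B_2^\top\prec0,\qquad
\operatorname{tr}\mathcal C_0P\mathcal C_0^\top<\gamma . \tag{17}
$$

These conditions guarantee stability, an $H_\infty$ norm below one from $w$ to $z_\infty$, and a squared $H_2$ norm below $\gamma$ from $w$ to $z_2$.

Completing the square shows that $\mathcal K=-\mathcal B_1^\top P^{-1}$ minimizes the left side of the first inequality. After elimination of the gain, that inequality reads

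$$
\mathcal AP+P\mathcal A^\top+P\mathcal C^\top\mathcal CP+\mathcal B_2\mathcal B_2^\top-\mathcal B_1\mathcal B_1^\top\prec0 . \tag{18}
$$

By a Schur complement, the design problem is thus an instance of (P1). We measure slack in this LMI form and assume that the plant matrices have at most $n$ rows and columns.

**Corollary 2.** *Finding a certificate for the mixed $H_2/H_\infty$ design problem (17) has exponent $\alpha^*$, even if $\mathcal C$ has a single row.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, take an instance of (P1) from Theorem 1. With $\widetilde Q=Q+SS^\top$, choose

$$
\mathcal A=A^\top+SB^\top,\quad \mathcal C=B^\top,\quad \mathcal C_0=\Sigma,\quad
\mathcal B_1=\tfrac12(\widetilde Q-I),\quad \mathcal B_2=\tfrac12(\widetilde Q+I).
$$

Then $\mathcal B_2\mathcal B_2^\top-\mathcal B_1\mathcal B_1^\top=\widetilde Q$, so (18) is exactly the Schur complement of (1). The trace conditions agree because $\Sigma$ is a coordinate projection. The two LMI forms differ by a congruence whose matrix and inverse have norm at most $1+\|S\|\le K$. They therefore have the same solutions, with slacks that agree up to a factor $K$. ∎

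## VII. CONCLUSION

The Riccati elimination of [1] relies on the cost and the additional constraint both favouring a large Lyapunov matrix. Once this monotonicity is lost, in any of the three ways studied here, the problem is equivalent to general sparse semidefinite programming at almost the same matrix order. A Riccati-speed solver for mixed $H_2/H_\infty$ design, or for two Lyapunov inequalities, would thus solve every sparse LMI and every matrix LMI at essentially that speed.

The reductions and the equality of exponents are unconditional. The bound $\alpha^*\ge4$ is conditional on the absence of subquadratic solvers for sparse linear systems. All statements concern worst-case asymptotic cost at high accuracy, and they leave room for faster methods under further assumptions, such as a matrix $Q$ of low rank.

## APPENDIX

### A. Proof of Theorem 3

Apply Lemma 2 to $X\mapsto X-\mathcal M(X)$, and put $N=\ell q$. We execute the resulting plain program on the diagonal blocks of one matrix $Z\in\mathbb R^{N\times N}$.

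First, a left and a right multiplication delete everything except block $(1,1)$. Next, each term $UX_bV$ of line $a$ is added to block $(a,a)$ by the map

$$
Z\mapsto Z+\widetilde UZ\widetilde V,\qquad \widetilde U=e_ae_b^\top\otimes U,\quad \widetilde V=e_be_a^\top\otimes V .
$$

A sum line contributes two such terms, with $U=V=I$. Since $\widetilde U^2=\widetilde V^2=0$,

$$
Z+\widetilde UZ\widetilde V=(I-\widetilde U)\big(\widetilde UZ+Z(I-\widetilde V)\big)(I+\widetilde V).
$$

Finally, two multiplications move block $(\ell,\ell)$ to position $(1,1)$ and delete the rest.

The composite map $\mathcal N$ is therefore a product $\mathcal L_p\cdots\mathcal L_1$ of $p=O(\ell)$ Sylvester operators

$$
\mathcal L_j(Z)=A_jZ+ZB_j,\qquad \|A_j\|,\|B_j\|\le N .
$$

It satisfies $\mathcal N(Z)=\operatorname{diag}(X-\mathcal M(X),0)$, where $X$ is the leading $d\times d$ block of $Z$. Thus $I-\mathcal N$ acts as $\mathcal M$ on this block and as the identity on all other entries.

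Now let $Z$ have $p\times p$ blocks of order $N$, so that $n=pN$. Choose the cyclic block permutation $C$ with $(CZC^\top)_{ij}=Z_{i+1,j+1}$, where $p+1$ is read as $1$. With $\theta=2N+2$, set

$$
\widehat A=\operatorname{diag}(\theta jI-A_j)_{j=1}^p,\qquad \widehat B=\operatorname{diag}(-\theta jI-B_j)_{j=1}^p .
$$

Block $(i,j)$ of (16) becomes

$$
\theta(i-j)Z_{ij}-A_iZ_{ij}-Z_{ij}B_j+Z_{i+1,j+1}=E_{ij}.
$$

The diagonal and the off-diagonal blocks form two independent systems.

On the off-diagonal blocks, the operator given by the first term has smallest singular value at least $\theta$. The other terms together have norm at most $2N+1$. This part is therefore invertible, with inverse of norm at most one.

On the diagonal blocks, the equations read $Z_{j+1,j+1}=\mathcal L_j(Z_{jj})+E_{jj}$. Successive substitution gives

$$
(I-\mathcal N)(Z_{11})=\sum_{j=1}^p\mathcal L_p\cdots\mathcal L_{j+1}(E_{jj}).
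$$

This determines $Z_{11}$ uniquely, and the recursion determines the other diagonal blocks. All partial products of the $\mathcal L_j$ have norm at most $(2N)^p\le K$, which proves the bound on the inverse. The bound on the operator itself is immediate.

Choosing $E_{pp}=\operatorname{diag}(F,0)$ and all other blocks of $E$ equal to zero gives $Z_{11}=\operatorname{diag}(\mathcal M^{-1}(F),0)$. The order is $n=O(\ell^2q)$, and all coefficients can be written down in $O(n^2)$ operations. ∎
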